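# A Short Proof of the Optimal Learning Rates for Localized SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized support vector machine (SVM) fits a separate kernel estimator on every cell of a partition of the input space. Eberts and Steinwart proved an oracle inequality for this method with general losses, and derived from it essentially optimal local rates for least squares regression with Gaussian kernels. Their proof rests on Talagrand's inequality, peeling, chaining, and several estimates for entropy numbers. We prove both results without these tools. Replacing the observations one at a time by Gaussian vectors bounds the relevant exponential moment by a determinant, which factorizes over the cells. For Gaussian kernels, Hadamard's inequality then bounds each factor. The argument also lowers the explicit constants of the oracle inequality and removes a factor depending on the number of cells.

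## 1. Introduction

Suppose that $D=((x_1,y_1),\ldots,(x_n,y_n))$ is an i.i.d. sample from a distribution $\mathrm P$ on $X\times Y$, where $X\subset\mathbb R^d$ and $Y=[-M,M]$. Given a loss $L$, a reproducing kernel Hilbert space (RKHS) $H$, and $\lambda>0$, an SVM minimizes

$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(x_i,y_i,f(x_i))$$

over $f\in H$. Its localized version solves one such problem per cell of a partition of $X$. Eberts and Steinwart (2015), cited below as [ES], established an oracle inequality for this estimator and general losses [ES, Section 3]. For the least squares loss and Gaussian kernels, they deduced a more explicit inequality and the rate $n^{-2\alpha/(2\alpha+d)+\xi}$, for every $\xi>0$, on any region where the regression function has smoothness $\alpha$ [ES, Section 5.1]. Our aim is an elementary proof of these statements.

Most of the difficulty in [ES] lies in three results quoted from Steinwart and Christmann (2008). Theorem 7.23 of that book is an oracle inequality obtained from Talagrand's concentration inequality, peeling, symmetrization, contraction, and Dudley's chaining. Corollary 7.31 passes from population to empirical entropy numbers, and Theorem 6.27 bounds the entropy numbers of Gaussian RKHSs. In addition, [ES] needs a covering argument for direct sums.

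The later work of Hamm and Steinwart (2021) and Blaschzyk and Steinwart (2022) also proceeds through entropy numbers, and Schölpple et al. (2026) generalize the underlying oracle inequality from the same book. Other analyses of partitioned estimators (Tandon et al., 2016; Mücke, 2017; Carratino et al., 2021) exploit the closed form of the least squares solution and therefore do not cover general losses. The same holds for the short treatment of the expected risk of ridge regression by Mourtada and Rosasco (2022).

We instead bound a single exponential moment, a weighted Shtarkov integral. Closest to this approach are Grünwald and Mehta (2017), who control excess risks by such integrals and estimate them with Talagrand's inequality. The idea of comparing Shtarkov integrals comes from Mourtada (2023), who proved a comparison theorem for Gaussian models; Block et al. (2024) applied this theory to least squares. We compare a coin with a Gaussian vector, one observation at a time, following the pattern of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The resulting Gaussian integral is familiar from Kakade et al. (2005), and computing expected Gram determinants goes back at least to van der Vaart (1965). Quadratic offsets were used in place of peeling by Liang et al. (2015) and Zhivotovskiy and Hanneke (2016). Our contribution is to combine these ideas into Theorem 1 below and to derive the results of [ES] from it. The proofs assume only basic probability, linear algebra, and RKHS theory.

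Section 2 describes the estimator, and Section 3 states the general oracle inequality. Section 4 treats Gaussian kernels, and Section 5 gives the least squares results. The proofs are collected in Section 6. We do not revisit the validation procedure of [ES, Section 5.2], whose analysis takes the least squares oracle inequality as its input.

## 2. The Localized SVM

We write $z=(x,y)$, and $\mathrm Pg$ and $\mathrm Dg$ for the mean and the sample mean of a function $g(z)$. A loss is a measurable map $L:X\times Y\times\mathbb R\to[0,\infty)$, and $L\circ f$ is the function $z\mapsto L(x,y,f(x))$. Clipping is denoted by $\bar t:=\max\{-M,\min\{t,M\}\}$. The assumptions on $L$ and $\mathrm P$ are those of [ES].

**(P)** We have $L(x,y,\bar t)\le L(x,y,t)$ for all arguments. On $[-M,M]$, the functions $L(x,y,\cdot)$ are bounded by $B>0$ and are $\Lambda$-Lipschitz. Some $f^*:X\to[-M,M]$ minimizes $\mathrm P(L\circ f)$ among all measurable $f$. Finally, there are $\vartheta\in[0,1]$ and $V\ge B^{2-\vartheta}$ such that every measurable $f:X\to[-M,M]$ satisfies

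$$\mathrm P(L\circ f-L\circ f^*)^2\le V\bigl(\mathrm P(L\circ f-L\circ f^*)\bigr)^\vartheta .$$

Let $A_1,\ldots,A_m$ be a measurable partition of $X$, and fix a non-empty $J\subset\{1,\ldots,m\}$. Put $A_J:=\bigcup_{j\in J}A_j$ and $L_J:=\mathbf 1_{A_J}L$. If $\tilde f$ equals $f$ on $A_J$ and $f^*$ elsewhere, then $L_J\circ f-L_J\circ f^*=L\circ\tilde f-L\circ f^*$. Hence (P) also holds for $L_J$, and the excess risk on $A_J$ is

$$\mathcal E_J(f):=\mathrm P(L_J\circ f-L_J\circ f^*)\ge0 .$$

**(H)** For each $j$, we are given $\lambda_j>0$ and a separable RKHS $H_j$ on $A_j$ whose kernel $k_j$ is measurable and satisfies $\int_{A_j}k_j(x,x)\,d\mathrm P_X(x)<\infty$.

Functions in $H_j$ are extended to $X$ by zero. Let $f_{D,j}\in H_j$ minimize $\lambda_j\|f\|_{H_j}^2+\mathrm D(\mathbf 1_{A_j}L\circ f)$. For convex losses the minimizer exists and is unique; otherwise our statements apply to any minimizer. The localized SVM, called VP-SVM in [ES], is $\sum_{j=1}^mf_{D,j}$. On $A_J$ it coincides with

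$$f_D:=\sum_{j\in J}f_{D,j},$$

which is the localized SVM for the loss $L_J$. As in [ES], we view $f_D$ as an element of the RKHS $H_J:=\bigoplus_{j\in J}H_j$ with norm $\|f\|_{H_J}^2:=\sum_{j\in J}\lambda_j\|\mathbf 1_{A_j}f\|_{H_j}^2$. Summing over the cells and clipping gives

$$\|f_D\|_{H_J}^2+\mathrm D(L_J\circ\bar f_D)\le\|f_0\|_{H_J}^2+\mathrm D(L_J\circ f_0),\qquad f_0\in H_J. \tag{1}$$

No other property of the estimator will be used.

## 3. Oracle Inequalities for General Losses

Let $H$ be a separable RKHS with measurable kernel $k$, and let $\nu$ be a measure with $\int k(x,x)\,d\nu(x)<\infty$. This integral is the trace of the positive operator $\Sigma_\nu$ on $H$ defined by $\langle\Sigma_\nu f,f\rangle_H=\int f^2d\nu$. With $\mu_1\ge\mu_2\ge\cdots$ denoting the eigenvalues of $\Sigma_\nu$, we set

$$\Gamma(H,\nu):=\ln\det(I+\Sigma_\nu)=\sum_i\ln(1+\mu_i).$$

By the min-max principle, for every orthonormal basis $(\phi_i)$ of $H$,

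$$\ln\det\Bigl(\delta_{il}+\int\phi_i\phi_l\,d\nu\Bigr)_{i,l\le N}\ \uparrow\ \Gamma(H,\nu)\qquad\text{as }N\uparrow\dim H. \tag{2}$$

On $H_J$ the operator is block diagonal because the cells are disjoint. Consequently,

$$\Gamma_J(t):=\Gamma(H_J,t\mathrm P_X)=\sum_{j\in J}\Gamma\bigl(H_j,\,t\lambda_j^{-1}\mathrm P_{X|A_j}\bigr),\qquad t>0, \tag{3}$$

where $\mathrm P_{X|A}:=\mathrm P_X(\,\cdot\cap A)$.

The next theorem is the core of the paper. The product in it has mean one for each fixed $f$, so the determinant is the price of taking the supremum.

**Theorem 1.** *Let $H$ be a separable RKHS on $X$ with measurable kernel $k$ and $\int k(x,x)\,d\mathrm P_X(x)<\infty$. Let $g_f$, $f\in H$, be measurable functions on $X\times Y$ such that, for all $f,f',z,z'$,*

$$|g_f(z)-g_f(z')|\le\tfrac12,\qquad|g_f(z)-g_{f'}(z)|\le K|f(x)-f'(x)|.$$

*Then, for all $t>0$,*

$$\mathbb E\sup_{f\in H}\ e^{-t\|f\|_H^2/2}\prod_{i=1}^n\bigl(1+g_f(z_i)-\mathrm Pg_f\bigr)\le\exp\Bigl(\tfrac12\Gamma\bigl(H,16nK^2t^{-1}\mathrm P_X\bigr)\Bigr).$$

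Markov's inequality turns this into a Bernstein inequality that holds on all of $H$ at once.

**Corollary 2.** *Let $H$ be as in Theorem 1, and let $h_f$, $f\in H$, be measurable functions with $|h_f|\le B$ and $|h_f(z)-h_{f'}(z)|\le\Lambda|f(x)-f'(x)|$. Fix $0<\eta\le1/(8B)$ and $\tau>0$. With probability at least $1-e^{-\tau}$, every $f\in H$ satisfies*

$$\mathrm Ph_f-\mathrm Dh_f\le4\eta\,\mathrm Ph_f^2+\frac12\|f\|_H^2+\frac{\Gamma(H,32\eta\Lambda^2\mathrm P_X)+2\tau}{2\eta n}.$$

Combining the corollary with (1) yields the following oracle inequality.

**Theorem 3.** *Assume (P) and (H). Fix $f_0\in H_J$ and $B_0>0$ with $\|L_J\circ f_0\|_\infty\le B_0$. Let $\tau,\rho>0$ and $\eta:=\rho^{1-\vartheta}/(8V)$. With probability at least $1-3e^{-\tau}$,*

$$\|f_D\|_{H_J}^2+\mathcal E_J(\bar f_D)\le4\bigl(\|f_0\|_{H_J}^2+\mathcal E_J(f_0)\bigr)+2\rho+\frac{\Gamma_J(32\eta\Lambda^2)+4\tau}{\eta n}+\frac{2B_0\tau}n .$$

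The general theorem of [ES] is phrased in terms of entropy numbers. For an operator $S$, the number $e_i(S)$ is the infimum of all $\varepsilon$ such that the image of the unit ball is covered by $2^{i-1}$ balls of radius $\varepsilon$ centered in that image.

**Theorem 4.** *Assume (P) and (H), and let $f_0,B_0,\tau$ be as in Theorem 3. Suppose that, for some $p\in(0,1)$ and $a_j>0$,*

$$e_i\bigl(\mathrm{id}:H_j\to L_2(\mathrm P_{X|A_j})\bigr)\le a_j\,i^{-\frac1{2p}},\qquad i\ge1,\ j\in J.$$

*Put $a^{2p}:=\sum_{j\in J}\lambda_j^{-p}a_j^{2p}$. With probability at least $1-3e^{-\tau}$,*

$$\|f_D\|_{H_J}^2+\mathcal E_J(\bar f_D)\le4\bigl(\|f_0\|_{H_J}^2+\mathcal E_J(f_0)\bigr)+C\Bigl(\frac{a^{2p}}n\Bigr)^{\frac1{2-p-\vartheta+\vartheta p}}+3\Bigl(\frac{32V\tau}n\Bigr)^{\frac1{2-\vartheta}}+\frac{2B_0\tau}n,$$

*where $C$ depends only on $p$, $V$, and $\Lambda$.*

This contains the oracle inequality of [ES, Section 3]. There the constants $4,32,2$ are $9,72,15$, and $a$ is replaced by $\max\{c_p\sqrt m\,(\sum_{j=1}^m\lambda_j^{-p}a_j^{2p})^{1/(2p)},B\}$. The dependence of $C$ on $\Lambda$, the Lipschitz constant on $[-M,M]$, is recorded there as a dependence on $M$. Allowing $f_0$ to have components outside $A_J$ gains nothing, since deleting them lowers the norm and preserves $L_J\circ f_0$.

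## 4. Determinant Estimates for Local Gaussian RKHSs

Let $H_\gamma(A)$ be the RKHS of the kernel $k_\gamma(x,x'):=\exp(-\gamma^{-2}|x-x'|^2)$ on $A\subset\mathbb R^d$, where $|\cdot|$ is the Euclidean norm. For these spaces we can bound $\Gamma$ directly, so the learning rates require neither entropy numbers nor Theorem 4.

**Lemma 5.** *Let $A$ be a measurable set with non-empty interior that lies in a ball of radius $r$, and let $\nu$ be a finite measure on $A$. For $0<\gamma\le r$ and $p\in(0,1)$,*

$$\Gamma(H_\gamma(A),\nu)\le(4e^4)^d\,p^{-d-1}\,(r/\gamma)^d\,\nu(A)^p.$$

An entropy estimate with the corresponding dependence on $p$ and $\gamma$ is used by Hamm and Steinwart (2021).

## 5. Learning Rates for the Least Squares Loss

From now on $L(x,y,t)=(y-t)^2$. Then $f^*$ is the regression function and $\mathcal E_J(f)=\int_{A_J}(f-f^*)^2d\mathrm P_X$. To study a non-empty region $T\subset X$, one takes $J=\{j:A_j\cap T\ne\emptyset\}$, so that $\mathcal E_J$ dominates the excess risk on $T$. We make two assumptions.

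**(G)** Every $A_j$ has non-empty interior and lies in a ball of radius $r$, where $mr^d\le8^d$. Moreover, $H_j=H_{\gamma_j}(A_j)$ with $0<\gamma_j\le r$.

**(S)** The regression function has a version $f^*\in L_2(\mathbb R^d)\cap L_\infty(\mathbb R^d)$ such that, for some $\alpha,b>0$ and $s:=\lfloor\alpha\rfloor+1$, the differences $\triangle_h^sf^*(x):=\sum_{\ell=0}^s\binom s\ell(-1)^{s-\ell}f^*(x+\ell h)$ satisfy

$$\|\triangle_h^sf^*\|_{L_2(\mathrm P_{X|A_J})}\le b|h|^\alpha,\qquad h\in\mathbb R^d.$$

Condition (S) is the hypothesis $f^*\in B_{2,\infty}^\alpha(\mathrm P_{X|A_J})$ in the form used in the proofs of [ES]; see also Remark 9. Their restriction $\alpha\ge1$ is not needed. We write $\gamma_+$ and $\gamma_-$ for the largest and smallest $\gamma_j$ with $j\in J$.

**Theorem 6.** *Assume (G) and (S). For all $n\ge1$, $\lambda_1,\ldots,\lambda_m>0$, $p\in(0,1)$, and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

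$$\|f_D\|_{H_J}^2+\mathcal E_J(\bar f_D)\le C\Biggl(\sum_{j\in J}\lambda_j\gamma_j^{-d}+\Bigl(\frac{\gamma_+}{\gamma_-}\Bigr)^d\gamma_+^{2\alpha}+\frac{R_p}{p^{d+1}n}+\frac\tau n\Biggr).$$

*Here $C$ depends only on $M$, $\alpha$, $d$, $b$, $\|f^*\|_{L_2(\mathbb R^d)}$, and $\|f^*\|_{L_\infty(\mathbb R^d)}$, and*

$$R_p:=\sum_{j\in J}\Bigl(\frac r{\gamma_j}\Bigr)^d\Bigl(\frac{\mathrm P_X(A_j)}{\lambda_j}\Bigr)^p\le8^dr^{2p}\Biggl(\sum_{j=1}^m\lambda_j^{-1}\gamma_j^{-\frac{d+2p}p}\mathrm P_X(A_j)\Biggr)^p. \tag{4}$$

Inserting the right-hand side of (4) gives the least squares oracle inequality of [ES, Section 5.1]. Their choice of parameters then leads to the following rates.

**Theorem 7.** *Let $\beta\ge2\alpha/d+1$ and $c_1,c_2,c_3>0$ with $c_3\le c_1$. Let $n\ge1$, and assume (G) and (S) with*

$$r=c_1n^{-\frac1{\beta d}},\qquad\lambda_j=c_2r^dn^{-1},\qquad\gamma_j=c_3n^{-\frac1{2\alpha+d}}.$$

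*For every $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\mathcal E_J(\bar f_D)\le C\Bigl(n^{-\frac{2\alpha}{2\alpha+d}}\ln^{d+1}(3n)+\frac\tau n\Bigr),$$

*where $C$ depends only on $c_1,c_2,c_3$ and the quantities listed in Theorem 6. In particular, for every $\xi>0$ the right-hand side is at most $C_\xi\,\tau\,n^{-\frac{2\alpha}{2\alpha+d}+\xi}$.*

If the bound in (S) holds on the $\delta$-neighborhood of $T$, it holds on $A_J$ with the same $b$ whenever $2r\le\delta$. Thus the corollary of [ES] on fixed neighborhoods follows as well. Under Hölder smoothness, the logarithmic form of the rate was obtained by Hamm and Steinwart (2021), whose choice $p\approx1/\ln n$ we follow.

## 6. Proofs

### 6.1 Proofs for Section 3

We first compare a coin with a Gaussian vector. Let $\varphi$ be the standard normal density on $\mathbb R^2$ and $\Phi$ the standard normal distribution function on $\mathbb R$.

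**Lemma 8.** *Let $F$ be a finite set. For $f\in F$, let $w_f\ge0$, $\sigma_f\in[\frac14,\frac34]$, and $v_f\in\mathbb R^2$, and suppose that $4|\sigma_f-\sigma_{f'}|\le|v_f-v_{f'}|$ for all $f,f'\in F$. Then*

$$\max_fw_f\sigma_f+\max_fw_f(1-\sigma_f)\le\int_{\mathbb R^2}\max_fw_f\,\varphi(u-v_f)\,du .$$

**Proof.** Let $f$ and $f'$ attain the first and second maximum on the left. Write $v_f-v_{f'}=\delta\omega$ with $\delta\ge0$ and $|\omega|=1$. Since $\Phi(0.7)>\frac34$ and $\Phi'(0.7)>\frac14$, the function $\Phi^{-1}$ is $4$-Lipschitz on $[\frac14,\frac34]$. Hence $\Phi^{-1}(\sigma_f)\le\Phi^{-1}(\sigma_{f'})+\delta$. The half-plane

$$Q:=\{u:\langle u-v_{f'},\omega\rangle\ge-\Phi^{-1}(\sigma_{f'})\}$$

therefore has mass $\sigma_{f'}$ under $\varphi(\cdot-v_{f'})$ and mass $\Phi(\Phi^{-1}(\sigma_{f'})+\delta)\ge\sigma_f$ under $\varphi(\cdot-v_f)$. Bounding the integrand below by its $f$-term on $Q$ and by its $f'$-term off $Q$ proves the claim. ∎

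**Proof of Theorem 1.** Fix an orthonormal basis $(\phi_l)$ of $H$. The expression under the supremum is continuous in $f$, because $|g_f(z)-g_{f'}(z)|\le K\|f-f'\|_H\sqrt{k(x,x)}$. By separability and monotone convergence, it suffices to treat a maximum over a finite set $F\subset\operatorname{span}\{\phi_1,\ldots,\phi_N\}$.

*Step 1: replacing one observation.* Let $z,z'$ be independent with law $\mathrm P$, and put

$$\sigma_f:=\tfrac12\bigl(1+g_f(z)-g_f(z')\bigr),\qquad v_f:=\sqrt8\,K\,\bigl(f(x),f(x')\bigr).$$

These satisfy the hypotheses of Lemma 8, and exchanging $z$ and $z'$ turns $\sigma_f$ into $1-\sigma_f$. For fixed weights $w_f\ge0$, Jensen's inequality and the lemma thus give

$$\begin{aligned}\mathbb E\max_{f\in F}w_f\bigl(1+g_f(z)-\mathrm Pg_f\bigr)&\le2\,\mathbb E\max_{f\in F}w_f\sigma_f\\&=\mathbb E\Bigl[\max_{f\in F}w_f\sigma_f+\max_{f\in F}w_f(1-\sigma_f)\Bigr]\\&\le\mathbb E\int_{\mathbb R^2}\max_{f\in F}w_f\,\varphi(u-v_f)\,du.\end{aligned}\tag{5}$$

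*Step 2: a Gaussian integral.* Apply (5) to $z_1,\ldots,z_n$ in turn. At each step, Tonelli's theorem lets us fix all other variables, and $w_f$ is the product of all other factors, which are non-negative.

To write down the result, identify $f$ with its coefficient vector $\theta\in\mathbb R^N$. Let $S$ be the $2n\times N$ matrix with rows $\zeta_i^\top:=\sqrt8K(\phi_1(x_i),\ldots,\phi_N(x_i))$, where $x_1,\ldots,x_{2n}$ are independent with law $\mathrm P_X$. The expected maximum over $F$ is then at most

$$\mathbb E\int_{\mathbb R^{2n}}\sup_{\theta\in\mathbb R^N}\exp\Bigl(-\frac{|u-S\theta|^2+t|\theta|^2}2\Bigr)\frac{du}{(2\pi)^n}.$$

Completing the square shows that $\min_\theta(|u-S\theta|^2+t|\theta|^2)=u^\top(I+t^{-1}SS^\top)^{-1}u$. So the integral equals

$$\det(I+t^{-1}SS^\top)^{1/2}=\det\Bigl(I+t^{-1}\sum_{i=1}^{2n}\zeta_i\zeta_i^\top\Bigr)^{1/2}.$$

*Step 3: the expected determinant.* For a positive definite matrix $U$ and a square integrable random vector $\zeta$ with $\Sigma:=\mathbb E\zeta\zeta^\top$, we have

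$$\mathbb E\det(U+\zeta\zeta^\top)=\det(U)\bigl(1+\operatorname{tr}(U^{-1/2}\Sigma U^{-1/2})\bigr)\le\det(U+\Sigma),$$

because $1+\sum_l\mu_l\le\prod_l(1+\mu_l)$ for non-negative numbers $\mu_l$. Applying this to the independent vectors $t^{-1/2}\zeta_i$ one at a time, and then using (2), we obtain

$$\mathbb E\det\Bigl(I+t^{-1}\sum_{i=1}^{2n}\zeta_i\zeta_i^\top\Bigr)\le\det\bigl(I+2nt^{-1}\mathbb E\zeta_1\zeta_1^\top\bigr)\le\exp\Gamma\bigl(H,16nK^2t^{-1}\mathrm P_X\bigr).$$

Jensen's inequality for the square root completes the proof. ∎

**Proof of Corollary 2.** Put $u_f:=2\eta h_f\in[-\frac14,\frac14]$ and $g_f:=\frac12e^{-u_f}$. Since $\sinh\frac14<\frac12$ and $e^{1/4}<\sqrt2$, Theorem 1 applies with $K=\sqrt2\eta\Lambda$. For $|u|\le\frac14$, the bound $\cosh v\le e^{v^2/2}$ gives

$$e^{-u}+e^{u-2u^2}=2e^{-u^2}\cosh(u-u^2)\le2 ,$$

that is, $\ln(2-e^{-u})\ge u-2u^2$. By concavity of the logarithm,

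$$\begin{aligned}\ln\bigl(1+g_f(z)-\mathrm Pg_f\bigr)&=\ln\bigl(\tfrac12e^{-u_f(z)}+\tfrac12\mathrm P(2-e^{-u_f})\bigr)\\&\ge-\tfrac12u_f(z)+\tfrac12\mathrm P(u_f-2u_f^2)\\&=\eta\bigl(\mathrm Ph_f-h_f(z)-4\eta\,\mathrm Ph_f^2\bigr).\end{aligned}$$

Theorem 1 with $t=\eta n$ now yields

$$\mathbb E\exp\Bigl(\eta n\sup_{f\in H}\bigl(\mathrm Ph_f-\mathrm Dh_f-4\eta\,\mathrm Ph_f^2-\tfrac12\|f\|_H^2\bigr)\Bigr)\le\exp\Bigl(\tfrac12\Gamma(H,32\eta\Lambda^2\mathrm P_X)\Bigr),$$

and the assertion follows from Markov's inequality. ∎

**Proof of Theorem 3.** We use the standard decomposition from Steinwart and Christmann (2008, Chapter 7). Let

$$h_f:=L_J\circ\bar f-L_J\circ f^*,\qquad q:=L_J\circ f_0-L_J\circ\bar f_0\in[0,B_0].$$

The functions $h_f$ satisfy the hypotheses of Corollary 2 on $H_J$. Moreover, $\mathcal E_J(f_0)=\mathrm Ph_{f_0}+\mathrm Pq$, and both terms are non-negative. By (1), the quantity $W:=\|f_D\|_{H_J}^2+\mathrm Ph_{f_D}$ that we have to bound satisfies

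$$W\le\|f_0\|_{H_J}^2+\mathrm Dq+\mathrm Dh_{f_0}+(\mathrm Ph_{f_D}-\mathrm Dh_{f_D}). \tag{6}$$

For a fixed function $u$ with $|u|\le1$, the inequality $e^u\le1+u+u^2$ gives $\mathbb Ee^{n\mathrm Du}\le e^{n(\mathrm Pu+\mathrm Pu^2)}$. Hence, with probability at least $1-e^{-\tau}$,

$$\mathrm Du\le\mathrm Pu+\mathrm Pu^2+\tau/n. \tag{7}$$

Taking $u=q/B_0$ shows $\mathrm Dq\le2\mathrm Pq+B_0\tau/n$. If $\rho>B$, this already proves the theorem, since $\mathrm Ph_{f_D}\le B$ and $h_{f_0}-h_{f_D}\le B$ in (6).

Now let $\rho\le B$. Then $\eta B\le B^{2-\vartheta}/(8V)\le\frac18$, and the variance bound gives

$$8\eta\,\mathrm Ph_f^2\le\rho^{1-\vartheta}(\mathrm Ph_f)^\vartheta\le\rho+\mathrm Ph_f,\qquad f\in H_J.$$

Therefore (7) with $u=\eta h_{f_0}$ and Corollary 2 show that, each with probability at least $1-e^{-\tau}$,

$$\mathrm Dh_{f_0}\le\frac98\mathrm Ph_{f_0}+\frac\rho8+\frac\tau{\eta n},\qquad\mathrm Ph_{f_D}-\mathrm Dh_{f_D}\le\frac W2+\frac\rho2+\frac{\Gamma_J(32\eta\Lambda^2)+2\tau}{2\eta n}.$$

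On the intersection of the three events, (6) implies

$$\frac W2\le\|f_0\|_{H_J}^2+2\mathcal E_J(f_0)+\rho+\frac{\Gamma_J(32\eta\Lambda^2)+4\tau}{2\eta n}+\frac{B_0\tau}n .\qquad ∎$$

**Proof of Theorem 4.** Fix $j\in J$, and let $\mu_i$ be the eigenvalues associated with $H_j$ and $\mathrm P_{X|A_j}$. If $\mu_i>0$, the image of the unit ball of $H_j$ in $L_2(\mathrm P_{X|A_j})$ contains an $i$-dimensional ball of radius $\sqrt{\mu_i}$. If $2^{i-1}$ balls of radius $\varepsilon$ cover it, comparing $i$-dimensional volumes gives $\mu_i^{i/2}\le2^{i-1}\varepsilon^i$. Thus $\mu_i\le4a_j^2i^{-1/p}$, and (3) yields

$$\Gamma_J(t)\le\sum_{j\in J}\int_0^\infty\ln\bigl(1+4t\lambda_j^{-1}a_j^2v^{-1/p}\bigr)\,dv=(4t)^pa^{2p}\int_0^\infty\ln(1+v^{-1/p})\,dv .$$

The last integral is finite because $p<1$. For $\eta=\rho^{1-\vartheta}/(8V)$ and a constant $c=c(p,V,\Lambda)>0$, it follows that

$$\frac{\Gamma_J(32\eta\Lambda^2)+4\tau}{\eta n}\le\frac{c\,a^{2p}}{n\rho^{(1-p)(1-\vartheta)}}+\frac{32V\tau}{n\rho^{1-\vartheta}}.$$

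Choose $\rho:=\rho_1+\rho_2$, where

$$\rho_1:=\Bigl(\frac{c\,a^{2p}}n\Bigr)^{\frac1{1+(1-p)(1-\vartheta)}},\qquad\rho_2:=\Bigl(\frac{32V\tau}n\Bigr)^{\frac1{2-\vartheta}}.$$

The two fractions are then at most $\rho_1$ and $\rho_2$. Hence the two middle terms in Theorem 3 sum to at most $3\rho_1+3\rho_2$. Since $1+(1-p)(1-\vartheta)=2-p-\vartheta+\vartheta p$, this is the claim. ∎

### 6.2 Proof of the Determinant Estimate of Section 4

We recall how a feature map describes an RKHS (Steinwart and Christmann, 2008, Theorem 4.21). If $k(x,x')=\langle\Psi(x),\Psi(x')\rangle$ for a map $\Psi$ into a Hilbert space, then the RKHS of $k$ consists of the functions $\langle w,\Psi(\cdot)\rangle$. The norm of such a function is the least norm of a vector $w$ representing it.

**Proof of Lemma 5.** For positive semidefinite matrices $U,U'$, we have

$$\det(I+U+U')=\det(I+U)\det\bigl(I+U'^{1/2}(I+U)^{-1}U'^{1/2}\bigr)\le\det(I+U)\det(I+U').$$

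By (2), $\Gamma(H,\cdot)$ is therefore subadditive. We can split $A$ into at most $\lceil r/\gamma\rceil^d\le(2r/\gamma)^d$ measurable pieces, each contained in a cube $x_0+[-\gamma,\gamma]^d$. So it suffices to prove the bound $(2e^4)^dp^{-d-1}\nu(A)^p$ when $\nu$ is concentrated on one such piece.

Following Steinwart, Hush, and Scovel (2006), consider

$$\phi_\kappa(x):=\sqrt{\frac{2^{|\kappa|}}{\kappa!}}\,\Bigl(\frac{x-x_0}\gamma\Bigr)^\kappa e^{-|x-x_0|^2/\gamma^2},\qquad\kappa\in\mathbb N_0^d,$$

where $|\kappa|=\kappa_1+\cdots+\kappa_d$. The exponential series shows that $x\mapsto(\phi_\kappa(x))_\kappa\in\ell_2$ is a feature map of $k_\gamma$. Representing vectors are unique, since a non-zero entire power series cannot vanish on an open set. Thus $(\phi_\kappa)$ is an orthonormal basis of $H_\gamma(A)$, and $\phi_\kappa^2\le2^{|\kappa|}/\kappa!$ on the cube.

By Hadamard's inequality, the determinant in (2) is at most the product of its diagonal entries. Together with $\ln(1+v)\le v^p/p$, this gives

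$$\Gamma(H_\gamma(A),\nu)\le\sum_\kappa\ln\Bigl(1+\nu(A)\frac{2^{|\kappa|}}{\kappa!}\Bigr)\le\frac{\nu(A)^p}p\Biggl(\sum_{l=0}^\infty\Bigl(\frac{2^l}{l!}\Bigr)^p\Biggr)^d.$$

Finally, $2^l/l!\le e^42^{-l}$ and $1-2^{-p}\ge p/2$, so the sum over $l$ is at most $2e^4/p$. ∎

### 6.3 Proofs for the Least Squares Loss

**Proof of Theorem 6.** Assumption (P) holds with $B=4M^2$, $\Lambda=4M$, $\vartheta=1$, and $V=\Lambda^2$. We apply Theorem 3 with $\rho=1/n$ and with $\tau+\ln3$ in place of $\tau$. Here $\eta=1/(128M^2)$ and $32\eta\Lambda^2=4$. By (3) and Lemma 5,

$$\Gamma_J(4)\le4(4e^4)^dp^{-d-1}R_p.$$

It remains to choose $f_0$. We use the approximation of Eberts and Steinwart (2013) and [ES], written as an expectation. Let $G,G'$ be independent $N(0,\frac14I_d)$ vectors. Set $f_0:=0$ outside $A_J$ and

$$f_0(x):=\sum_{\ell=1}^s\binom s\ell(-1)^{\ell-1}\,\mathbb Ef^*(x+\ell\gamma_jG),\qquad x\in A_j,\ j\in J.$$

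Then $|f_0|\le2^s\|f^*\|_{L_\infty}$, so we may take $B_0=(M+2^s\|f^*\|_{L_\infty})^2$.

*The norm of $f_0$.* The map $\Psi(x):=(4/(\pi\gamma^2))^{d/4}e^{-2|x-\cdot|^2/\gamma^2}\in L_2(\mathbb R^d)$ is a feature map of $k_\gamma$. Since $\ell G$ has the law of $G+\sqrt{\ell^2-1}\,G'$, we have

$$\mathbb Ef^*(x+\ell\gamma G)=(\pi\gamma^2)^{-d/4}\langle w,\Psi(x)\rangle,\qquad w:=\mathbb Ef^*\bigl(\cdot+\sqrt{\ell^2-1}\,\gamma G'\bigr).$$

As an average of translates of $f^*$, the function $w$ satisfies $\|w\|_{L_2}\le\|f^*\|_{L_2}$. Hence $f_0\in H_J$ and

$$\|f_0\|_{H_J}^2\le4^s\|f^*\|_{L_2}^2\sum_{j\in J}\lambda_j\gamma_j^{-d}.$$

*The excess risk of $f_0$.* For $x\in A_j$ and $j\in J$, we have $|f_0(x)-f^*(x)|=|\mathbb E\triangle^s_{\gamma_jG}f^*(x)|$. The density of $\gamma_jG$ is at most $(\gamma_+/\gamma_-)^d$ times that of $\gamma_+G$. Jensen's inequality, Tonelli's theorem, and (S) therefore give

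$$\mathcal E_J(f_0)\le\Bigl(\frac{\gamma_+}{\gamma_-}\Bigr)^d\,\mathbb E\|\triangle_{\gamma_+G}^sf^*\|_{L_2(\mathrm P_{X|A_J})}^2\le b^2\,\mathbb E|G|^{2\alpha}\,\Bigl(\frac{\gamma_+}{\gamma_-}\Bigr)^d\gamma_+^{2\alpha}.$$

Inserting these estimates into Theorem 3 proves the oracle inequality.

For (4), note that $\gamma_j\le r$ bounds the $j$-th summand of $R_p$ by $r^{d+2p}\bigl(\lambda_j^{-1}\gamma_j^{-(d+2p)/p}\mathrm P_X(A_j)\bigr)^p$. Enlarge the term in parentheses to the sum over all cells, and use $|J|r^d\le8^d$. ∎

**Proof of Theorem 7.** Write $\lambda$ and $\gamma$ for the common values of $\lambda_j$ and $\gamma_j$. The conditions on $\beta$ and $c_3$ ensure $\gamma\le r$. Apply Theorem 6 with $p:=1/\ln(3n)$. Since $mr^d\le8^d$,

$$\sum_{j\in J}\lambda_j\gamma_j^{-d}\le8^dc_2\frac{\gamma^{-d}}n,\qquad\frac{R_p}n\le8^d\lambda^{-p}\,\frac{\gamma^{-d}}n.$$

Moreover, $\lambda^{-1}\le c_1^{-d}c_2^{-1}n^2$, so that $\lambda^{-p}\le e^2\max\{1,c_1^{-d}c_2^{-1}\}$. Both $\gamma^{-d}/n$ and $\gamma^{2\alpha}$ are constant multiples of $n^{-2\alpha/(2\alpha+d)}$, which proves the theorem. ∎

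**Remark 9.** The definition of differences printed in [ES] mentions only $h\in[0,\infty)^d$, whereas their approximation argument uses all $h\in\mathbb R^d$, as (S) does. The rate $n^{-2\alpha/(2\alpha+d)+\xi}$ holds under the one-sided condition as well. To see this, replace $G$ in the definition of $f_0$ by $G+\sqrt{\ln(3n)}\,(1,\ldots,1)$. The shift does not affect the bounds on $\|f_0\|_{H_J}$ and $\|f_0\|_\infty$, and the shifted vector leaves $[0,\infty)^d$ with probability at most $d/n$. With the parameters of Theorem 7, we then have $\mathcal E_J(f_0)\le C(\gamma^{2\alpha}\ln^\alpha(3n)+1/n)$, and the rest of the proof is unchanged.
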